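# Online Semi-infinite Linear Programming: Constant Regret for Almost Every Arrival Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online linear program with finitely many request types and finitely many constraints admits regret that is bounded in the horizon $T$. We ask whether this survives when the constraints are infinite in number and each must hold exactly. It does not: with only three types, the optimal regret can be $\Theta(T^\alpha)$ for any $\alpha\in(0,1/2)$. However, such instances are exceptional. We give one algorithm that, for every system of packing constraints and Lebesgue-almost every unknown arrival distribution, has bounded regret and never violates a constraint. This follows from an inequality valid on all instances: the algorithm's loss against the fluid bound is at most a constant multiple of the largest loss of the offline optimum over horizons up to $T$, plus a constant. The constants are polynomial in the inverse of the smallest type probability and do not depend on the constraints. There is no logarithmic factor, because a single reserve of offline solutions can absorb demand fluctuations at all time scales. The guarantee covers stochastic input and random permutation, and it extends to concave objectives.

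**Keywords:** Semi-infinite Programming, Constant Regret, Online Optimization, Barycentric Spanner

## 1. Introduction

We study Online Semi-infinite Linear Programming (OSILP), introduced by Zong and Jiang (2026). Requests arrive over $T$ periods and must be accepted or rejected immediately. The accepted requests must satisfy linear constraints indexed by an arbitrary set, such as an uncertainty set, a region or a frequency band.

Zong and Jiang replace the constraints by $q$ non-negative weighted averages. Under a general position gap $\epsilon$ and an error bound, they obtain $O(q\log T+q/\epsilon)$ regret. Their experiments use finitely many request types in order to meet the gap assumption. The averaged problem is an ordinary LP, and feasibility is guaranteed only for the averages. For an ordinary LP with finitely many types, even constant regret is known (Vera and Banerjee 2021). This suggests a question about the problem before averaging:

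> With finitely many types, is constant regret achievable when all of the infinitely many constraints are enforced?

Existing constant-regret analyses use the fact that optimal LP solutions move in a Lipschitz way with demand. With infinitely many constraints the feasible region is an arbitrary down-closed convex set, and its optimal solutions can oscillate at every scale.

### 1.1 Main Results and Contributions

Let $K$ be the number of types, $p$ their distribution, $p_{\min}=\min_kp_k$, and $\bar r$ an upper bound on rewards. Let $G_T(p)$ be the largest gap between the fluid bound and the expected offline optimum over horizons up to $T$.

1. **An Online Algorithm that Matches the Offline Gap.** Without knowing $p$, our algorithm satisfies every constraint on every sample path. It loses at most $\mathrm{poly}(1/p_{\min})\,(\bar r+G_T(p))$ against the fluid bound (Theorem 1). Hence bounded fluid loss is achievable online exactly when it is achievable offline. The algorithm solves $O(K\log T)$ offline problems.

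2. **Constant Regret for Almost Every Distribution.** For every constraint system, the regret is bounded in $T$ for almost every $p$. Outside a $\delta$ fraction of distributions, it is at most $\bar r\,\mathrm{poly}(1/p_{\min})/\delta$ (Theorem 2). No condition number of the constraints appears, so the result is informative for finite LPs as well.

3. **Matching Lower Bounds.** With three types, every exponent in $(0,1/2)$ is the optimal regret exponent of a fixed instance. No rate $o(\sqrt T)$ is valid for all fixed instances, and the order $1/\delta$ above is optimal (Theorem 3).

**Table 1.** Guarantees for a fixed finite number of types.

| | Constraints | Feasibility | Regret |
|---|---|---|---|
| Zong and Jiang (2026) | infinite | for $q$ averages | $O(q\sqrt T)$; $O(q\log T+q/\epsilon)$ under a gap |
| Agrawal and Devanur (2015) | convex set | $\tilde O(\sqrt T)$ violation | $\tilde O(\sqrt T)$ |
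| Vera and Banerjee (2021); Li and Zhang (2026) | finite | exact | constant depending on the matrix |
| This paper | arbitrary | exact | $O(1+G_T(p))$; constant for a.e. $p$ |

### 1.2 Related Literature

**Semi-infinite Linear Programming.** Hettich and Kortanek (1993) survey offline theory and methods. We use an exact offline solver as a subroutine and need no uniqueness or continuity of its output.

**Online Linear Programming/Resource Allocation.** For finite LPs with finitely many types, bounded loss under nondegeneracy is proved by Jasin and Kumar (2012), Chen et al. (2024) and Gupta (2024). Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded regret without nondegeneracy. Li et al. (2024) and Li and Zhang (2026) allow an unknown distribution. For general matrices these bounds involve LP sensitivity constants (Mangasarian and Shiau 1987). Li and Zhang report a construction of Zhang in which regret is exponential in the number of resources. Besbes et al. (2025) obtain a spectrum of regret exponents with infinitely many types and one resource. Our spectrum arises in the opposite regime.

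We borrow three devices:

- Taking the action with the largest planned count comes from Arlotto and Gurvich and from Vera and Banerjee.
- Concentrating the solves near both ends of the horizon follows Li et al. (2024).
- Barycentric spanners are due to Awerbuch and Kleinberg (2004).

To our knowledge, the reserve built from a spanner and its analysis across time scales are new.

**Non-polyhedral Objectives and Constraints.** Agrawal and Devanur (2015) handle general convex sets and concave objectives at rate $\tilde O(\sqrt T)$. The closest constant-regret results are those of Balseiro and Xia (2022), for Hölder-mean welfare, and Banerjee and Freund (2025), under geometric conditions on the offline problem. We impose no structure beyond convexity.

## 2. Problem Formulation

There are $K\ge2$ known types and an arbitrary index set $S$. Type $k$ has reward $r_k$ and consumes $a_k(s)$ of resource $s\in S$. The request in period $t$ has type $k_t$. The offline problem is

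$$
R_T^*=\max\Big\{\sum_{t=1}^T r_{k_t}x_t:\ \sum_{t=1}^T a_{k_t}(s)x_t\le T d(s)\ \ \forall s\in S,\quad 0\le x_t\le1\Big\}.\tag{1}
$$

Let $N_t\in\mathbb R^K$ count the types in the first $t$ periods, and let $\Delta$ be the probability simplex in $\mathbb R^K$. We write $\|\cdot\|$ for the Euclidean norm and $|z|$ for the sum of the entries of a non-negative vector, which we call its mass. Vector inequalities are coordinatewise.

**Definition 1.** Let $p\in\Delta$ be unknown to the algorithm.

1. (**Stochastic Input Model**) The types are i.i.d. with law $p$.
2. (**Random Permutation Model**) A fixed multiset of types with $\|N_T-Tp\|\le\sqrt T$ arrives in uniformly random order. One may take $p=N_T/T$.

### 2.1 Assumptions

**Assumption 1.** For all $k$ and $s$, we have $0\le r_k\le\bar r$, $a_k(s)\ge0$, $d(s)\ge0$ and $p_k>0$.

We do not assume that $a_k$ or $d$ is continuous or bounded. Consumption of either sign is treated in Section 7.

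The letter $C$ denotes a quantity, changing from line to line, that is bounded by a fixed polynomial in $1/p_{\min}$. Note that $K\le1/p_{\min}$. In particular, $C$ never depends on $T$, $S$, $a$, $d$ or $r$.

### 2.2 Performance Measure

A policy $\pi$ is *feasible* if it satisfies every constraint of (1) on every sample path. Let $R_T(\pi)$ be its reward. For $N\in\mathbb R_+^K$, define

$$
V(N)=\max\Big\{r^\top x:\ 0\le x\le N,\ \ \sum_k a_k(s)x_k\le |N|\,d(s)\ \ \forall s\in S\Big\}.
$$

This function is concave and positively homogeneous, and $R_T^*=V(N_T)$. The *regret* and the *fluid loss* are

$$
\mathrm{Reg}_T(\pi)=\mathbb E[R_T^*-R_T(\pi)],\qquad \mathrm{Loss}_T(\pi)=TV(p)-\mathbb E[R_T(\pi)].
$$

With $M_n\sim\mathrm{Multinomial}(n,p)$, the *offline gap* is

$$
G_T(p)=\max_{1\le n\le T}\big\{nV(p)-\mathbb E V(M_n)\big\}.
$$

## 3. A Conic Formulation

We record rejections as well as acceptances. Let $A=2$ be the number of actions and let $D=AK$. We keep the letter $A$ for use in Section 7. A vector $z\in\mathbb R_+^D$ has an entry $z_{k,j}$ for each type $k$ and action $j$, where $j=1$ means acceptance. Put

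$$
(Pz)_k=\sum_jz_{k,j},\qquad F(z)=\sum_kr_kz_{k,1},\qquad
\mathcal K=\Big\{z\ge0:\sum_ka_k(s)z_{k,1}\le|z|\,d(s)\ \ \forall s\Big\}.
$$

Then $\mathcal K$ is a closed convex cone and $V(N)=\max\{F(z):z\in\mathcal K,\ Pz=N\}$. Fix any maximizer $\zeta(\nu)$ for each $\nu\in\Delta$, and extend $\zeta$ homogeneously to $\mathbb R^K_+$.

Let $z_t$ count the actions taken in the first $t$ periods. Under Assumption 1, these actions are feasible whenever $z_t\le Z$ for some $Z\in\mathcal K$ of mass $T$.

For the analysis only, fix a supergradient $\lambda$ of $V$ at $p$. Homogeneity gives $\lambda^\top p=V(p)$ and $V(N)\le\lambda^\top N$. Therefore $0\le V(e_k)\le\lambda_k\le\bar r/p_{\min}$. Define

$$
\Lambda(z)=\lambda^\top Pz-F(z),\qquad \ell(N)=\Lambda(\zeta(N))=\lambda^\top N-V(N).
$$

The function $\Lambda$ is non-negative on $\mathcal K$. The function $\ell$ is convex and non-negative, and $G_T(p)=\max_{n\le T}\mathbb E\,\ell(M_n)$. The next lemma converts this average bound into a pointwise one. All proofs are in the appendices.

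**Lemma 1.** *Let $\Gamma=2^{13}G_T(p)/p_{\min}^3$. For every nonzero $N\ge0$,*

$$
\ell(N)\le\Gamma\left(\frac{\big\|N-|N|p\big\|^2}{|N|}+\frac{|N|}{T}\right).
$$

## 4. A Learn-Reserve-Track Algorithm

The algorithm maintains a *plan* $Z\in\mathcal K$ of mass $T$ for its final action counts. When $n$ periods remain, the plan must absorb a demand error of order $\sqrt n$. It can do so by replacing a portion of mass proportional to $n$ with a new offline solution. By Lemma 1 this costs $O(\Gamma)$. Doing so at every dyadic $n$ would cost $O(\Gamma\log T)$. We avoid the logarithm by paying once for a reserve that serves all scales.

If $T<36AD$, the algorithm rejects everything. Otherwise let $t_0=\lfloor T/(36AD)\rfloor$.

### 4.1 Learning Stage

> **Algorithm 1 (Learn).**
> 1. For $t=1,\dots,t_0$:
>    - Observe $k_t$. If $N_{t,k_t}\in\{1,2,4,\dots\}$, set $y\leftarrow\zeta(N_t)$.
>    - Take an action $j$ that maximizes $y_{k_t,j}$.
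> 2. Set $\hat p=N_{t_0}/t_0$ and compute
> $$z^\circ\in\arg\max\{F(z):\ z\in\mathcal K,\ z\ge z_{t_0},\ Pz=\tfrac T2\hat p\}.\tag{2}$$

Let $\mathcal E$ be the event $\|\hat p-p\|\le p_{\min}/2$. The next lemma shows that the decisions made while learning can be completed to a nearly optimal solution.

**Lemma 2.** *Problem (2) is feasible on every sample path, and $\mathbb E[\Lambda(z^\circ)\mathbf 1_{\mathcal E}]\le C\Gamma$.*

### 4.2 Reserve Stage

This stage is a computation performed after period $t_0$. Set

$$
\theta=\min_k\hat p_k,\qquad \varepsilon=\frac{\theta}{60D^3},\qquad \rho=15D^2,\qquad
\mathcal M=\{\varepsilon n:\ n\le T\text{ a power of two},\ \varepsilon n\ge1\}.
$$

If $\mathcal M$ is empty, the reserve is empty and the rest of this stage is skipped. Otherwise, for $\mu\in\mathcal M$ and $k<K$, compute

$$
y^\pm_{\mu,k}=\zeta\big(\mu\hat p\pm\theta\sqrt\mu\,(e_k-e_K)\big),\qquad b_{\mu,k}=\tfrac12(y^+_{\mu,k}-y^-_{\mu,k}).
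$$

The arguments of $\zeta$ are non-negative because $\mu\ge1$. We have $Pb_{\mu,k}=\theta\sqrt\mu(e_k-e_K)$ and $\|b_{\mu,k}\|\le\mu$.

Choose at most $D$ of the vectors $b_{\mu,k}$ as the columns of a matrix $B$, so that every $b_{\mu,k}$ equals $Bc$ for some $c$ with $\|c\|_\infty\le2$. Such a set is a 2-approximate barycentric spanner. A basis of maximal volume qualifies, by Cramer's rule, and Awerbuch and Kleinberg (2004) give a polynomial-time construction.

Let $y_l^\pm$ and $\mu_l$ be the pair and the scale behind column $l$. The *reserve* holds $\rho/2$ copies of each $y_l^+$ and each $y_l^-$. Shifting weight within the pairs changes the plan by a vector $Bc$.

A correction should use little of the reserve, and it should move the plan little compared with the time remaining. Accordingly, for $\xi\in\mathbb R^K$ with entries summing to zero, define

$$
Q_\mu(\xi)=\min\Big\{\|c\|^2+\frac{\|Bc\|^2}{\mu^2}:\ PBc=\xi\Big\}.\tag{3}
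$$

Also let

$$
\varphi(\mu)=\sum_{k<K}Q_\mu(e_k-e_K),\qquad H=\frac{5D^2}{\theta^2},\qquad \omega_\mu=\Big(\frac{\mu\varphi(\mu)}{H}\Big)^{1/4}.
$$

The number $\omega_\mu$ is the allowance of reserve for scale $\mu$. The following lemma is the key step: the allowances have a bounded sum, however many scales there are.

**Lemma 3.** *We have $0<\omega_\mu\le1$ for all $\mu\in\mathcal M$, and $\sum_{\mu\in\mathcal M}\omega_\mu\le\rho$.*

### 4.3 Tracking Stage

> **Algorithm 2 (Track).** Initialize
> $$Z=z^\circ+\Big(\frac T2-\rho\sum_l\mu_l\Big)\zeta(\hat p)+\frac\rho2\sum_l(y_l^++y_l^-).$$
> For $t=t_0+1,\dots,T$:
> 1. Set $n=T-t+1$, $\mu=\varepsilon n$ and $\xi_t=N_{t-1}+n\hat p-PZ$.
> 2. If $\mu<1$ or $\|\xi_t\|>\theta\mu$, **stop** and reject all $n$ remaining requests.
> 3. If $n$ is a power of two, update the plan:
>    - (**Draw**) If $Q_\mu(\xi_t)\le\omega_\mu^2$, set $Z\leftarrow Z+Bc$, where $c$ is the minimizer in (3).
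>    - (**Replace**) Otherwise, set $Z\leftarrow Z+\zeta(\mu\hat p+\xi_t)-\mu\zeta(\hat p)$.
> 4. Observe $k_t$ and take an action $j$ that maximizes $(Z-z_{t-1})_{k_t,j}$.

Since $\varepsilon<1$, the algorithm always stops. Let $U$ be the value of $n$ when it does. Let $\mathcal F$ be the history of the learning stage, and put $\beta=1+\sqrt T\|\hat p-p\|$.

**Lemma 4.** *On every sample path, initially and after each period before stopping, the plan satisfies $Z\in\mathcal K$, $|Z|=T$ and $z_t\le Z$.*

**Lemma 5.** *On $\mathcal E$, the final plan satisfies $\mathbb E[\Lambda(Z)\mid\mathcal F]\le\Lambda(z^\circ)+C\Gamma\beta^4$, and $\mathbb E[U\mid\mathcal F]\le C\beta^6$.*

### 4.4 Putting it together

Let $\pi_{\rm ALG}$ run the three stages in order. It solves $O(K\log T)$ semi-infinite LPs in $K$ variables. It uses none of $p$, $p_{\min}$, $\lambda$ or $G_T(p)$.

**Theorem 1.** *Under Assumption 1 and either input model, $\pi_{\rm ALG}$ is feasible and*

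$$
\mathrm{Reg}_T(\pi_{\rm ALG})\le C\,\big(\bar r+G_T(p)\big).
$$

*Under the stochastic input model, the same bound holds for $\mathrm{Loss}_T(\pi_{\rm ALG})$.*

No feasible policy earns more than the offline optimum. Under stochastic input we therefore obtain

$$
G_T(p)\ \le\ \max_{n\le T}\ \inf_{\pi}\mathrm{Loss}_n(\pi)\ \le\ C\big(\bar r+G_T(p)\big),
$$

where the infimum is over feasible policies. Thus bounded fluid loss is achievable online if and only if $\sup_TG_T(p)<\infty$.

## 5. Achieving Constant Regret for Almost Every Distribution

Theorem 1 depends on the optimal *value* $V$ and not on the optimal *solutions*. The solutions can be irregular, but the value is concave, and concave functions have finite curvature almost everywhere. A standard maximal-function argument makes this quantitative.

**Theorem 2.** *Fix rewards and constraints satisfying Assumption 1. Let $p$ be uniform on $\Delta$ and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

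$$
\sup_TG_T(p)\le\bar r\Big(\frac{8K^3}{\delta}+\frac{K^2}{p_{\min}^3}\Big),
\qquad\text{and hence}\qquad
\sup_T\mathrm{Reg}_T(\pi_{\rm ALG})\le\frac{C\bar r}{\delta}
$$

*in both input models. In particular, the regret is bounded in $T$ for almost every $p$.*

The exceptional set depends on the instance, but the bound on its measure does not. A uniform $p$ has $p_{\min}\ge\delta/K^2$ with probability at least $1-\delta$. So for every constraint system, the regret is at most $\bar r(K/\delta)^{O(1)}$ at all horizons, outside a $2\delta$ fraction of distributions.

## 6. Lower Bounds

The exceptional distributions cannot be removed. In the next theorem, $\mathrm{Reg}^*_T$ is the infimum of the regret under stochastic input over all feasible policies. These policies may know $p$, randomize and accept fractionally.

**Theorem 3.** *Each of the following holds for some instance with $K=3$, $r=(2,1,1)$, $a_k(s)\in[0,3/2]$ and $d(s)\in[1/4,1]$. The instances do not depend on $T$. Let $p^\circ=(1/3,1/3,1/3)$.*

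1. *Given $\alpha\in(0,1/2)$, at $p=p^\circ$ we have $\mathrm{Reg}_T^*=\Theta(T^\alpha)$, and $\pi_{\rm ALG}$ attains this order.*
2. *Given a positive function $\psi(T)=o(\sqrt T)$, at $p=p^\circ$ we have $\limsup_T\mathrm{Reg}^*_T/\psi(T)=\infty$.*
3. *Given a sufficiently small $\delta>0$, at least a $\delta$ fraction of $p\in\Delta$ satisfy $p_{\min}\ge0.3$ and $\liminf_T\mathrm{Reg}^*_T\ge c/\delta$. Here $c>0$ is an absolute constant.*

In these instances, the number of type 2 requests that should be accepted changes by order $T$ when the number of type 1 arrivals changes slightly. The policy learns the latter number too late. A finite LP can have this property at only finitely many scales, whereas a semi-infinite LP can have it at all of them.

## 7. Extension to General Function Settings

Now give each type a menu of $A$ actions. The objective is $Tf(z_T/T)$, where $f$ is concave and $L$-Lipschitz in $\ell_1$ on the simplex of $\mathbb R^D$. The constraint is $z_T/T\in\mathcal Z$, where $\mathcal Z$ is a closed convex subset of that simplex with $P\mathcal Z=\Delta$.

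Let $\mathcal K$ be the cone generated by $\mathcal Z$ and let $F(z)=|z|f(z/|z|)$. Define $V$, $\zeta$ and $G_T$ as before, and take $R_T^*=V(N_T)$. The algorithm is unchanged, except that it acts arbitrarily wherever it previously rejected all remaining requests.

**Theorem 4.** *In either input model, with $C$ polynomial in $A/p_{\min}$,*

$$
\mathrm{Reg}_T(\pi_{\rm ALG})\le C\big(L+G_T(p)\big),\qquad \mathbb E\,\mathrm{dist}_{\ell_1}(z_T,T\mathcal Z)\le C.
$$

*Moreover, $\sup_TG_T(p)<\infty$ for almost every $p$.*

For example, consider (1) with signed consumption $|a_k(s)|\le\bar a$ and $d\ge0$. The expected violation of the worst single constraint is then at most $C\bar a$.

## 8. Conclusion

Infinitely many constraints can force polynomial regret with only three types, but this happens only on a null set of arrival distributions. Elsewhere, one algorithm attains constant regret while satisfying every constraint.

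Two limitations remain. The number of types is finite, and we have not optimized the polynomial $C$. In addition, $G_T(p)$ characterizes the fluid loss but only bounds the regret from above: a degenerate finite LP can have $G_T(p)=\Theta(\sqrt T)$ and bounded optimal regret. We do not characterize the optimal regret at each exceptional $p$.

## Appendix A. Auxiliary results

We use three classical facts.

- **Hoeffding (1963).** Sample $n$ items, with or without replacement, from a population with type frequencies $\nu$. The counts $M$ satisfy $\mathbb P(|M_k-n\nu_k|\ge x)\le2e^{-2x^2/n}$. Consequently $\mathbb E\|M-n\nu\|^6\le Cn^3$.
- **Hardy–Littlewood.** For a finite measure $\varrho$ on $\mathbb R$, the set of $x$ with $\sup_{h>0}\varrho((x-h,x+h))/(2h)>y$ has length at most $2\varrho(\mathbb R)/y$.
- **Alexandrov** (see Evans and Gariepy 1992). A finite convex function on an open convex set has a second-order Taylor expansion at almost every point.

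**Lemma 6.** *In either input model, the following hold.*

1. *$\mathbb E\beta^6\le C$ and $\mathbb P(\mathcal E^c)\le C/T$.*
2. *Let $N_I$ count the types in a fixed set $I$ of at most $n$ periods after $t_0$. Then $\mathbb E[\|N_I-|I|\hat p\|^6\mid\mathcal F]\le C\beta^6n^3$.*
3. *For $\eta\ge0$, let $\tau(\eta)$ be the last $n\le T$ with $\|N_n/n-p\|\ge\eta$, or $0$ if there is none. Then $\eta^2\,\mathbb E\tau(\eta)\le C$.*

*Proof.* The population frequencies are within $T^{-1/2}$ of $p$, so $\mathbb E\|N_n-np\|^6\le Cn^3$ for $n\le T$. Part 1 follows from $T\le72ADt_0$ and Markov's inequality.

Given $\mathcal F$, the later arrivals are sampled from a population with frequencies $p'$. Here $p'=p$ in the first model and $p'=(N_T-t_0\hat p)/(T-t_0)$ in the second. In both cases $\|p'-\hat p\|\le2\beta/\sqrt T$. Hoeffding's bound gives part 2.

By exchangeability, $N_n/n$ is a reverse martingale. For $\eta>0$, Doob's inequality gives

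$$
\mathbb P(\tau(\eta)\ge n)\le\eta^{-4}\,\mathbb E\|N_n/n-p\|^4\le \frac{C}{n^2\eta^4}.
$$

Part 3 follows because $\sum_{n\ge1}\min\{1,x^2/n^2\}\le2x$. ∎

## Appendix B. Proof of Section 3

### Proof of Lemma 1

By homogeneity, it suffices to prove $\ell(\nu)\le\Gamma(\|\nu-p\|^2+1/T)$ for $\nu\in\Delta$ with $\ell(\nu)>0$.

If $\|\nu-p\|>p_{\min}/8$, convexity gives $\ell(\nu)\le\max_k\ell(e_k)\le G_1(p)/p_{\min}\le\Gamma\|\nu-p\|^2$.

Otherwise, $\nu$ lies in the relative interior of $\Delta$. The restriction of $\ell$ to $\Delta$ has a subgradient at $\nu$ with entries summing to zero. It is nonzero because $\ell(p)=0<\ell(\nu)$. Let $g$ be its unit direction. Then $\ell(\nu')\ge\ell(\nu)$ for every $\nu'\in\Delta$ with $g^\top(\nu'-\nu)\ge0$. Set

$$
n=\min\Big\{T,\Big\lfloor\frac{p_{\min}^2}{64\|\nu-p\|^2}\Big\rfloor\Big\}\ge1,\qquad X=g^\top(M_n-np).
$$

The variable $X$ is a sum of $n$ centered i.i.d. terms. Each is bounded by $\sqrt2$ and has variance $\sigma^2\ge p_{\min}\sum_k(g_k-g^\top p)^2\ge p_{\min}$. Hence

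$$
\mathbb EX^4\le2n\sigma^2+3n^2\sigma^4\le\frac{4}{p_{\min}}(\mathbb EX^2)^2.
$$

Hölder's inequality gives $\mathbb EX^+=\frac12\mathbb E|X|\ge\frac14\sqrt{p_{\min}\mathbb EX^2}\ge\frac14p_{\min}\sqrt n$. The Paley–Zygmund inequality for $X^+$ then gives

$$
\mathbb P\big(X\ge p_{\min}\sqrt n/8\big)\ge p_{\min}/64.
$$

On this event, $g^\top(M_n/n-p)\ge\|\nu-p\|$, so $\ell(M_n)\ge n\ell(\nu)$. Therefore $G_T(p)\ge n\ell(\nu)p_{\min}/64$. The claim follows from $1/n\le1/T+128\|\nu-p\|^2/p_{\min}^2$. ∎

## Appendix C. Proof of Section 4

### C.1 Proof of Lemma 2

*Feasibility.* Consider a coordinate $i=(k,j)$ that is used in the learning stage. Let $t$ be its last use, and let $\sigma_i\le t$ be the last period up to $t$ in which $y$ was recomputed. The doubling rule gives $N_t\le2N_{\sigma_i}$. The choice of action gives $\zeta_i(N_{\sigma_i})\ge N_{\sigma_i,k}/A$. Thus

$$
z_{t_0,i}\le N_{t,k}\le2N_{\sigma_i,k}\le2A\,\zeta_i(N_{\sigma_i}).
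$$

Therefore $m_i=2A\sigma_i$ and $\nu^i=N_{\sigma_i}/\sigma_i$ satisfy

$$
m_i\zeta_i(\nu^i)\ge z_{t_0,i},\qquad m_i\nu^i\le9At_0\,\hat p.\tag{4}
$$

For any $m_i\ge0$ and $\nu^i\in\Delta$ satisfying (4), summing over the used coordinates gives $\sum_im_i\nu^i\le\frac T4\hat p$. Hence

$$
z=\sum_im_i\zeta(\nu^i)+\zeta(N'),\qquad N'=\tfrac T2\hat p-\sum_im_i\nu^i,
$$

is feasible for (2).

*Loss of this solution.* Put $W=\sum_im_i\|\nu^i-p\|^2$. We have $|N'|\ge T/4$ and

$$
N'-|N'|p=\tfrac T2(\hat p-p)-\sum_im_i(\nu^i-p).
$$

By Cauchy–Schwarz, $\|N'-|N'|p\|^2/|N'|\le2T\|\hat p-p\|^2+2W$. Problem (2) fixes $Pz$, so $z^\circ$ minimizes $\Lambda$ over its feasible set. Lemma 1 now gives

$$
\Lambda(z^\circ)\le\Lambda(z)\le\Gamma(3W+2\beta^2).\tag{5}
$$

*Choice of $(m_i,\nu^i)$ on $\mathcal E$.* Define the deterministic set

$$
\mathcal S_i=\{\nu\in\Delta:\ \|\nu-p\|\le p_{\min}/2,\ \ \zeta_i(\nu)\ge\nu_k/A\}.
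$$

Let $\eta_i=\inf_{\nu\in\mathcal S_i}\|\nu-p\|$, with $\eta_i=p_{\min}/2$ if $\mathcal S_i$ is empty. The point $N_{\sigma_i}/\sigma_i$ either lies in $\mathcal S_i$ or is farther than $p_{\min}/2$ from $p$. In both cases, $\sigma_i\le\tau(\eta_i)$.

If $\mathcal S_i$ is empty, keep the choice above. Then $m_i\|\nu^i-p\|^2\le4A\sigma_i\le C\eta_i^2\tau(\eta_i)$.

Otherwise, choose $\nu^i\in\mathcal S_i$ with $\|\nu^i-p\|^2\le\eta_i^2+1/T$, and set $m_i=Az_{t_0,i}/\nu^i_k$. On $\mathcal E$, both $\hat p$ and $\nu^i$ lie between $p/2$ and $3p/2$. Since $z_{t_0,i}\le t_0\hat p_k$, we get $m_i\le3At_0\le T$, and (4) holds. Since $z_{t_0,i}\le2\sigma_i$, we also get $m_i\le C\tau(\eta_i)$. Hence $m_i\|\nu^i-p\|^2\le C\eta_i^2\tau(\eta_i)+1$.

Lemma 6(3) gives $\mathbb E[W\mathbf 1_{\mathcal E}]\le C$. Substituting into (5) and using Lemma 6(1) completes the proof. ∎

### C.2 Proof of Lemma 3

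Write $b_{\mu,k}=Bc$ with $\|c\|^2\le4D$. The vector $c/(\theta\sqrt\mu)$ is feasible in (3) for $\xi=e_k-e_K$. Therefore $Q_\mu(e_k-e_K)\le(4D+1)/(\theta^2\mu)$, and

$$
0<\mu\varphi(\mu)\le H\qquad\text{for }\mu\in\mathcal M.\tag{6}
$$

This is the first claim.

For the second, fix $\xi=e_k-e_K$, and let $c_0$ be the solution of $PBc=\xi$ orthogonal to $\ker(PB)$. Choose an orthonormal basis $(w_l)$ of $\ker(PB)$ that diagonalizes the form $\|Bw\|^2$. It has at most $D-1$ elements. Put $\sigma_l=\|Bw_l\|$. The vectors $f_l=Bw_l/\sigma_l$ with $\sigma_l>0$ are orthonormal. Write $Bc_0=g+\sum_l\gamma_lf_l$, with $g$ orthogonal to all $f_l$.

Substituting $c=c_0+\sum_lx_lw_l$ separates the minimization:

$$
\begin{aligned}
Q_\mu(\xi)&=\|c_0\|^2+\frac{\|g\|^2}{\mu^2}+\sum_{l:\sigma_l>0}\min_{x}\Big\{x^2+\frac{(\gamma_l+\sigma_lx)^2}{\mu^2}\Big\}\\
&=\|c_0\|^2+\frac{\|g\|^2}{\mu^2}+\sum_{l:\sigma_l>0}\frac{\gamma_l^2}{\mu^2+\sigma_l^2}.
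\end{aligned}
$$

None of $c_0$, $g$, $\gamma_l$, $\sigma_l$ depends on $\mu$. So $\mu\varphi(\mu)$ is a sum of at most $(K-1)(D+1)\le D^2$ non-negative terms. Each term lies between $\chi/2$ and $\chi$, where $\chi(\mu)$ has one of the forms

$$
\gamma^2\mu,\qquad \gamma^2/\mu,\qquad \gamma^2\min\{\mu/\sigma^2,\ 1/\mu\}.
$$

By (6), $\chi\le2H$ on $\mathcal M$. The set $\mathcal M$ is a geometric progression with ratio 2. It splits into at most two runs, on each of which $\chi$ is geometric with ratio $2$ or $1/2$. Thus

$$
\sum_{\mu\in\mathcal M}\chi(\mu)^{1/4}\le\frac{2(2H)^{1/4}}{1-2^{-1/4}}\le15H^{1/4}.
$$

The function $x\mapsto x^{1/4}$ is subadditive, so $\sum_\mu\omega_\mu\le15D^2=\rho$. ∎

### C.3 Proof of Lemma 4

Initially $PZ=T\hat p$. If $|Z|=T$, the entries of $\xi_t$ sum to zero. Either update adds $\xi_t$ to $PZ$, so $|Z|=T$ persists. Step 2 ensures that $\mu\in\mathcal M$ and $\mu\hat p+\xi_t\ge0$ at every update.

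Let $\bar c$ be the sum of the vectors $c$ drawn so far. A draw at scale $\mu$ has $\|c\|\le\omega_\mu$, and each scale is used at most once. Lemma 3 gives $\|\bar c\|_\infty\le\rho$. At all times,

$$
Z=z^\circ+w\,\zeta(\hat p)+\sum_l\Big(\frac{\rho+\bar c_l}{2}y_l^++\frac{\rho-\bar c_l}{2}y_l^-\Big)+\sum_{\text{replacements}}\zeta(\mu\hat p+\xi_t),\tag{7}
$$

where

$$
w=\frac T2-\rho\sum_l\mu_l-\sum_{\text{replacements}}\mu\ \ge\ \frac T2-15D^3\varepsilon T-2\varepsilon T\ \ge\ 0.
$$

All coefficients in (7) are non-negative. Hence $Z\in\mathcal K$ and $Z\ge z^\circ\ge z_{t_0}$. This proves $z_{t,i}\le Z_i$ for every coordinate $i$ that has not been used since $t_0$.

Now suppose that $i=(k,j)$ was last used in a period $t'>t_0$, with $n=T-t'+1$. Just before that action, Steps 2 and 3 guarantee

$$
(PZ-N_{t'-1})_k\ge n\hat p_k-\theta\varepsilon n\ge\theta n/2.
$$

The chosen coordinate therefore had slack $(Z-z_{t'-1})_i\ge\theta n/(2A)$.

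The action reduced this slack by $1\le\varepsilon n$. A later update at scale $\mu$ changes each coordinate by at most $\mu$. For a draw, this holds because $\|Bc\|\le\mu\omega_\mu$. For a replacement, it holds because both vectors involved have mass $\mu$. The later scales sum to at most $2\varepsilon n$. So the slack remains at least $n(\theta/(2A)-3\varepsilon)\ge0$. ∎

### C.4 Proof of Lemma 5

Work on $\mathcal E$ and condition on $\mathcal F$. Then $\theta$, $\varepsilon$, $H$ and the $\omega_\mu$ are fixed, and $1/\theta$, $1/\varepsilon$ and $H$ are at most $C$.

Suppose period $t$ is reached, with $n=T-t+1$. Then $\xi_t=N_I-|I|\hat p$, where $I$ runs from the period of the previous update, or from $t_0+1$ if there was none, to $t-1$. This interval is deterministic and has at most $n$ periods. We use the same formula to define $\xi_t$ after stopping. Lemma 6(2) gives

$$
\mathbb E[\|\xi_t\|^6\mid\mathcal F]\le C\beta^6n^3,\qquad \mathbb E[\|\xi_t\|^4\mid\mathcal F]\le C\beta^4n^2.\tag{8}
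$$

By the stopping rule and Markov's inequality,

$$
\mathbb E[U\mid\mathcal F]\le\frac1\varepsilon+\sum_{n\ge1}n\cdot\frac{C\beta^6n^3}{(\theta\varepsilon n)^6}\le C\beta^6.
$$

For $u$ with entries summing to zero and $\mu\hat p+u\ge0$, Lemma 1 gives

$$
\ell(\mu\hat p+u)\le2\Gamma\Big(\frac{\|u\|^2}{\mu}+\frac{\beta^2\mu}{T}\Big).
$$

Apply this to the terms of (7) other than $z^\circ$, whose total mass is $T/2$. Each reserve vector has $\|u\|^2/\mu=2\theta^2\le2$. Therefore

$$
\Lambda(Z)\le\Lambda(z^\circ)+\Gamma\Big(\beta^2+4\rho D+2\sum_{\text{replacements}}\frac{\|\xi_t\|^2}{\mu}\Big).\tag{9}
$$

The function $\sqrt{Q_\mu}$ is a norm on vectors with entries summing to zero, and such a vector satisfies $\xi=\sum_{k<K}\xi_k(e_k-e_K)$. By Cauchy–Schwarz, $Q_\mu(\xi)\le\varphi(\mu)\|\xi\|^2$. A replacement thus requires $\omega_\mu^2<\omega_\mu^4H\|\xi_t\|^2/\mu$, which implies

$$
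\frac{\|\xi_t\|^2}{\mu}\le H\omega_\mu^2\,\frac{\|\xi_t\|^4}{\mu^2}.
$$

By (8) and Lemma 3, the sum in (9) has conditional expectation at most $CH\varepsilon^{-2}\beta^4\sum_\mu\omega_\mu^2\le C\beta^4$. ∎

### C.5 Proof of Theorem 1

We have $R_T^*\le\lambda^\top N_T$ on every path. Under stochastic input, we also have $\mathbb E\lambda^\top N_T=TV(p)$. So both bounds follow from

$$
\mathbb E[\lambda^\top N_T-F(z_T)]=\mathbb E\Lambda(z_T)\le C(\bar r+\Gamma).
$$

We always have $\Lambda(z_T)\le\bar rT/p_{\min}$. This settles the case $T<36AD$. By Lemma 6(1), it also shows that $\mathcal E^c$ contributes at most $C\bar r$.

Suppose the algorithm stops in period $t$ with plan $Z$. Lemma 4 gives $z_{t-1}\le Z$, with $Z\in\mathcal K$ and $|Z|=T$. Nothing is accepted afterwards, so the policy is feasible.

Both $Z-z_{t-1}$ and $z_T-z_{t-1}$ are non-negative and have mass $U$. Thus

$$
\|z_T-Z\|_1\le2U,\qquad \Lambda(z_T)\le\Lambda(Z)+C\bar rU.\tag{10}
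$$

Lemmas 2, 5 and 6(1) now give $\mathbb E[\Lambda(z_T)\mathbf 1_{\mathcal E}]\le C(\Gamma+\bar r)$. ∎

## Appendix D. Proof of Section 5

### Proof of Theorem 2

Let $\nu,\nu'\in\Delta$. If $x$ is optimal for $V(\nu)$, then $\min\{x,\nu'\}$ is feasible for $V(\nu')$. Hence $|V(\nu)-V(\nu')|\le\frac{\bar r}2\|\nu-\nu'\|_1$.

For $k<K$, put $v_k=e_k-e_K$ and define the measurable function

$$
\Theta_k(p)=\sup_{0<h<p_{\min}}\frac{2V(p)-V(p+hv_k)-V(p-hv_k)}{2h^2}.
$$

Along a line in direction $v_k$, the function $V$ is concave and $\bar r$-Lipschitz. Its negative second derivative is therefore a measure $\varrho$ of mass at most $2\bar r$. Taking $p$ as the origin of the line, the numerator above equals $\int(h-|x|)^+\,d\varrho(x)\le h\varrho((-h,h))$. By the Hardy–Littlewood inequality, the set $\{\Theta_k>y\}$ meets the line in parameter length at most $4\bar r/y$.

Use the coordinates $(p_1,\dots,p_{K-1})$. The simplex has volume $1/(K-1)!$, and its projection along a coordinate has volume $1/(K-2)!$. Fubini's theorem gives $\mathbb P(\Theta_k>y)\le4K\bar r/y$. Take $y=4K^2\bar r/\delta$. Then $\max_k\Theta_k(p)\le y$ with probability at least $1-\delta$.

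Fix such a $p$. For $|h|<p_{\min}$, non-negativity of $\ell$ gives

$$
\ell(p+hv_k)\le\ell(p+hv_k)+\ell(p-hv_k)\le2yh^2.
$$

Let $p+u\in\Delta$. If $K\|u\|<p_{\min}$, convexity gives

$$
\ell(p+u)\le\frac1{K-1}\sum_{k<K}\ell\big(p+(K-1)u_kv_k\big)\le2Ky\|u\|^2.
$$

Otherwise, $\ell(p+u)\le\bar r/p_{\min}\le\bar rK^2\|u\|^2/p_{\min}^3$.

Finally, $n\,\mathbb E\|M_n/n-p\|^2\le1$. Hence $\mathbb E\,\ell(M_n)\le2Ky+\bar rK^2/p_{\min}^3$ for every $n$. Theorem 1 gives the regret bound, and letting $\delta\downarrow0$ gives the last statement. ∎

## Appendix E. Proof of Section 6

### E.1 The instances

For $j\ge10$, let $\delta_j=2^{-j}$, and choose weights $w_j\ge0$ with $\sum_jw_j\le1/10$. Define

$$
h_j(u,v)=\max\big\{|u-8\delta_j-\delta_jv|,\ \ 4|u-8\delta_j|-4\delta_j\big\},\qquad h=\sum_jw_jh_j.
$$

Let $x\in\mathbb R^3_+$ be the accepted counts divided by $T$. The constraints are

$$
x_2\le\tfrac14,\qquad x_1+x_2+x_3+h\big(x_1-\tfrac13,\ 8x_2-1\big)\le\tfrac58.\tag{11}
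$$

Each $h_j$ is a maximum of four affine functions. So the second constraint is equivalent to a family of linear constraints, one for each way of choosing a piece for every $j$.

Each piece has slope at most 4 in absolute value in $x_1$ and in $x_2$, and has absolute value at most 1.4 at $x=0$. The linear constraints therefore have coefficients in $[0.6,1.4]$ and right-hand sides in $[0.48,0.77]$.

Let $\mathcal B=\{\nu\in\Delta:\|\nu-p^\circ\|_\infty\le0.01\}$. Take $\nu\in\mathcal B$ and a feasible $x\le\nu$. Put $u=\nu_1-1/3$ and $v=8x_2-1\in[-1,1]$. Since $h$ is $0.4$-Lipschitz in its first argument,

$$
r^\top x\le x_1+\tfrac58-h(x_1-\tfrac13,v)\le\nu_1+\tfrac58-h(u,v).\tag{12}
$$

For every $v\in[-1,1]$, equality is attained by $x_1=\nu_1$, $x_2=(v+1)/8$ and $x_3=5/8-x_1-x_2-h(u,v)$. This point is admissible because $0\le h(u,v)\le0.01$ here, so that $0\le x_3\le0.31\le\nu_3$. Hence

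$$
V(\nu)=\nu_1+\tfrac58-\min_{|v|\le1}h(\nu_1-\tfrac13,v)\qquad\text{for }\nu\in\mathcal B.\tag{13}
$$

For $|v|\le1$, the functions $h_j$ have two properties:

- If $|u-8\delta_j|\ge2\delta_j$, then $h_j=4|u-8\delta_j|-4\delta_j$, which does not depend on $v$.
- If $|u-8\delta_j|\le\delta_j$, then $h_j=|u-8\delta_j-\delta_jv|$, whose minimum over $v$ is zero. In this case $|u-8\delta_i|\ge2\delta_i$ for all $i\ne j$.

Apply (12) and (13) with $\nu=N_T/T$ and with $x$ the outcome of a feasible policy. Whenever $\nu\in\mathcal B$ and $|u-8\delta_j|\le\delta_j$, we obtain

$$
R_T^*-R_T(\pi)\ge w_jT\,|u-8\delta_j-\delta_jv|.\tag{14}
$$

### E.2 The loss at one scale

**Lemma 7.** *Let $j$ exceed a suitable absolute constant. Let $p\in\mathcal B$, $T\ge\delta_j^{-2}$ and $n=2^{-12}\delta_j^{-2}$. Put $\bar\nu=(N_{T-n}+np)/T$ and*

$$
\mathcal A=\big\{\|\bar\nu-p^\circ\|_\infty\le0.005,\ \ |\bar\nu_1-\tfrac13-8\delta_j|\le\delta_j/2\big\}.
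$$

*Then $\mathrm{Reg}_T^*\ge2^{-11}w_j\delta_j^{-1}\,\mathbb P(\mathcal A)$.*

*Proof.* Fix a feasible policy. Condition on its random seed and on a history of the first $T-n$ periods that lies in $\mathcal A$. Let $Y=N_T-N_{T-n}-np$.

Chebyshev's inequality gives $\mathbb P(\|Y\|>T\delta_j/2)\le4n/(T\delta_j)^2\le2^{-10}$. When $\|Y\|\le T\delta_j/2$, inequality (14) applies.

Let $X\in[0,n]$ be the amount of type 2 accepted in the last $n$ periods. Then

$$
T(u-8\delta_j-\delta_jv)=Y_1-y-8\delta_jX,
$$

where $y$ is determined by the conditioning. The choice of $n$ gives $8\delta_jX\le\sqrt n/8$.

The variable $Y_1$ is a centered binomial with standard deviation at least $0.46\sqrt n$. By the Berry–Esseen theorem, $\mathbb P(|Y_1-y|\le\sqrt n/4)\le0.44+O(n^{-1/2})\le1/2$, uniformly in $y$.

So with conditional probability at least $1/4$, the right side of (14) is a valid bound and is at least $w_j\sqrt n/8=2^{-9}w_j/\delta_j$. On all other paths, $R_T^*-R_T(\pi)\ge0$. ∎

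### E.3 Proof of Theorem 3

Take $p=p^\circ$, and let $j$ satisfy $4^j\le T<4^{j+1}$. The variable $\sqrt T(\bar\nu_1-1/3)$ is asymptotically normal, with variance between $0.2$ and $0.23$. The second condition in $\mathcal A$ places it in a subinterval of $[7.5,17]$ of length at least 1. The first condition holds with probability tending to one. Thus $\mathbb P(\mathcal A)$ is bounded below, and Lemma 7 gives an absolute $c>0$ such that

$$
\mathrm{Reg}^*_T\ge c\,w_j\sqrt T\qquad\text{for all large }T.\tag{15}
$$

*Part 1.* Take $w_j$ proportional to $\delta_j^{1-2\alpha}$, with $\sum_jw_j=1/10$. Then (15) gives $\mathrm{Reg}_T^*=\Omega(T^\alpha)$.

For the upper bound, note that $h_j(\cdot,0)$ is 4-Lipschitz and has slope $-4$ on $u\le6\delta_j$. Hence

$$
h(u,0)\le h(0,0)-0.4u+8|u|\sum_{j:\delta_j<|u|}w_j\le h(0,0)-0.4u+O(|u|^{2-2\alpha}).
$$

Also, $h(0,v)$ does not depend on $v$. So (13) gives

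$$
V(p^\circ)-V(\nu)\le-1.4\,(\nu_1-\tfrac13)+O(\|\nu-p^\circ\|^{2-2\alpha})
$$

on $\mathcal B$. Enlarging the constant extends this bound to all of $\Delta$.

Substitute $\nu=M_n/n$ and take expectations. The linear term vanishes, and Jensen's inequality gives $G_T(p^\circ)=O(T^\alpha)$. Theorem 1 completes this part.

*Part 2.* Choose $10\le j_1<j_2<\cdots$ with $\psi(4^{j_i})\le4^{-i}2^{j_i}$. Set $w_{j_i}=2^{-i}/10$ and all other weights to zero. At $T=4^{j_i}$, inequality (15) gives $\mathrm{Reg}_T^*/\psi(T)\ge c\,2^i/10$.

*Part 3.* Set $w_j=1/10$ for one large $j$ and all other weights to zero. Consider the distributions with $\|p-p^\circ\|_\infty<0.005$ and $|p_1-1/3-8\delta_j|<\delta_j/2$. They form at least a $c'\delta_j$ fraction of $\Delta$, for an absolute $c'>0$.

For each such $p$, the law of large numbers gives $\mathbb P(\mathcal A)\to1$ as $T\to\infty$. Lemma 7 then gives $\liminf_T\mathrm{Reg}_T^*\ge2^{-11}/(10\delta_j)$. Choosing $j$ with $\delta\le c'\delta_j<2\delta$ finishes the proof. ∎

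## Appendix F. Proof of Section 7

### Proof of Theorem 4

Adding a constant to $f$ changes neither the algorithm, the regret nor $G_T$. We may therefore assume $0\le f\le2L$, and we put $\bar r=2L$. As in Section 3, $V$ is concave and homogeneous, and $0\le\lambda_k\le\bar r/p_{\min}$.

The function $\Lambda$ is now positively homogeneous and subadditive, and it is non-negative on $\mathcal K$. These properties are all that (5) and (9) require. The proofs of Lemmas 1–6 use neither the linearity of $F$ nor the sign of the consumption. They therefore hold as written, with $C$ polynomial in $A/p_{\min}$.

Inequality (10) also holds, because $F$ is $L$-Lipschitz on vectors of mass $T$. The regret bound follows as in Appendix C.5.

The final plan lies in $T\mathcal Z$. Thus $\mathrm{dist}_{\ell_1}(z_T,T\mathcal Z)$ is at most $2U$, and it never exceeds $2T$. Lemmas 5 and 6(1) bound its expectation by $C$.

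Finally, Alexandrov's theorem applies to $-V$ on the relative interior of $\Delta$. For almost every $p$, it gives $\ell(\nu)=O(\|\nu-p\|^2)$ near $p$. Since $\ell$ is bounded on $\Delta$, this estimate holds on all of $\Delta$ with a larger constant. As in Appendix D, $\sup_n\mathbb E\,\ell(M_n)<\infty$. ∎
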